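# Global Convergence of EM in Bernoulli Mixtures of Two Components without Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernoulli mixtures are routinely fitted with the expectation-maximization (EM) algorithm, yet there are few guarantees that EM finds the right answer. In this paper, we study the population likelihood of two-component mixtures in which the weight and all the means are unknown. We assume that the true parameters are bounded away from 0 and 1, and that no single feature carries more than a small constant share of the signal. We assume no separation, so the two clusters may overlap arbitrarily. We prove that every stationary point with two nonzero weights, including those with means on the boundary, represents either the true distribution or the product of its marginals. When every feature is informative, EM converges to the true parameters from almost every initialization. Moreover, all bad local minima lie in the one-cluster regions, which are known to trap gradient descent (GD).

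## 1 INTRODUCTION

The EM algorithm [1] is the standard method for fitting mixture models. It never increases the negative log likelihood, and under mild conditions it approaches stationary points [2]. Whether these points are any good is a much harder question.

Most answers concern Gaussian mixtures. Local guarantees are given in [3]. Global convergence is known for two balanced components [4, 5] and for two symmetric components with unknown weights [6]. With three or more components and fixed weights, there are bad local minima [7]. Balanov and Bendory [8] recently showed that they disappear in dimension one when the weights are free. Global convergence also holds for the Gaussian one-factor model [9]. These analyses rest on a reduction to dimension one or on an explicit formula for the update.

Neither tool is available for Bernoulli mixture models (BMMs), also known as latent class, naive Bayes or Dawid–Skene models [10]. Daskalakis et al. [11] prove global convergence for two features, and use a special initialization for more. Guarantees in crowdsourcing start EM from a moment estimator and require enough workers [12, 13]. The boundary of the two-component model is described in [14].

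Zhang, Poupart and Trimponias [15] studied the *one-cluster regions* of BMMs, where a weight vanishes. They found local minima there that trap GD but not EM. In their experiments, EM always reached an almost optimal likelihood. Their analysis does not say where EM goes after it escapes, or whether other bad local minima exist.

In this paper, we answer both questions for two components whenever the signal is spread over the features. There are no other bad local minima, and EM converges to the truth. The strength of the signal plays no role. We know of no earlier global guarantee for unconstrained BMMs with many features and overlapping clusters.

Section 2 fixes the notation and Section 3 summarizes the results. We classify the stationary points in Section 4 and analyze EM in Section 5. Section 6 concludes.

## 2 BACKGROUND AND NOTATIONS

Write $\bar t=1-t$. For $\mu\in[0,1]^D$, let $P_\mu$ be the product distribution on $\{0,1\}^D$ with mean $\mu$, and let $\mathbb E_\mu$ be its expectation. The model and the true distribution are
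$$p=\pi P_a+\bar\pi P_b,\qquad p^*=\pi^*P_{a^*}+\bar\pi^*P_{b^*}.$$
The *gaps* are $d=a-b$ and $d^*=a^*-b^*$. The symbol $\mathbb E$ refers to the true law of $x$ and its hidden label $Z$, where $Z=1$ selects $a^*$. We set $m=\mathbb E x$, and $\|\cdot\|$ is the Euclidean norm.

The loss is $\ell=-\mathbb E\log p$. The best product distribution is $P_m$, and we denote its loss by $\ell_0$. The one-cluster regions are $\{\pi=0\}$ and $\{\pi=1\}$. We identify parameters that differ by swapping the components.

### 2.1 EM algorithm

Let $r=\pi P_a/p$ be the posterior of the first component, $r^*$ the true posterior, and $h=p^*/p$. The EM update is
$$\pi^+=\mathbb E r=\pi\,\mathbb E_ah,\qquad a^+=\frac{\mathbb E_a[xh]}{\mathbb E_ah},\qquad b^+=\frac{\mathbb E_b[xh]}{\mathbb E_bh}.\tag{2.1}$$
Let $\mathbb E_a[\,\cdot\mid x_i=z]$ denote the expectation with coordinate $i$ fixed to $z$. Then EM multiplies $a_i$ and $\bar a_i$ by $\mathbb E_a[h\mid x_i=z]/\mathbb E_ah$, with $z=1$ and $z=0$ respectively. We always start EM in $(0,1)^{2D+1}$. After one step, the marginals are matched:
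$$a=m+\bar\pi d,\qquad b=m-\pi d.\tag{2.2}$$

### 2.2 Stationary points

A point with $0<\pi<1$ and $\ell<\infty$ is *stationary* if $\ell$ has a nonnegative derivative in every feasible direction. The means may lie on the boundary. Since $\pi\mathbb E_ah+\bar\pi\mathbb E_bh=1$, stationarity is equivalent to
$$\mathbb E_a[h\mid x_i=z]\le1,\qquad \mathbb E_b[h\mid x_i=z]\le1\qquad\text{for all }i,z.\tag{2.3}$$
Equality then holds whenever the event $x_i=z$ has positive probability under the component in question. In particular, a stationary point is a fixed point of EM.

### 2.3 Spread mixtures

**Definition 2.1.** The true mixture is $(\delta,\epsilon)$*-spread* if $\pi^*,a_i^*,b_i^*\in[\delta,1-\delta]$ for all $i$, and
$$0<\|d^*\|_\infty\le\epsilon\|d^*\|.$$

The last condition restricts only the direction of $d^*$. It holds automatically if $\|d^*\|\ge1/\epsilon$. It also holds if the $|d_i^*|$ are within a factor $K$ of each other and $D\ge K^2/\epsilon^2$, however small the gaps are.

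## 3 MAIN CONTRIBUTIONS

For each $\delta>0$ there is an $\epsilon>0$ such that the following hold for all $(\delta,\epsilon)$-spread mixtures, in every dimension. The first result describes the landscape.

**Result 3.1.** *A stationary point that does not represent $P_m$ is the truth.*

This is Theorem 4.1. The second result, stated formally in Theorem 5.1 and Corollary 5.1, concerns the algorithms.

**Result 3.2.** *If no $d_i^*$ vanishes, then EM converges to the truth from almost every initialization, and every bad local minimum lies in a one-cluster region.*

The proof has three steps. First, an exact leave-one-out identity shows that the gaps of a stationary point are roughly proportional to the true gaps. Second, if the fitted components are near each other, we pass to a Gaussian limit and count zeros. A plain central limit theorem is not enough, because the fit may approach the truth and the separation may tend to zero. We therefore normalize $p^*-p$ by divided differences. Third, if the fitted components are far apart, we test the stationarity equations against a log likelihood ratio.

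## 4 ANALYSIS OF STATIONARY POINTS

**Theorem 4.1.** *For every $\delta>0$ there is an $\epsilon(\delta)\in(0,1/2)$ with the following property. If the true mixture is $(\delta,\epsilon(\delta))$-spread, then every stationary point with $p\ne P_m$ is the truth.*

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if both directions hold. The constants $C,c>0$ depend only on $\delta$ unless stated otherwise. By flipping features, we assume $d^*\ge0$.

### 4.1 Leaving one feature out

Fix a stationary point. Define
$$\partial_if=f|_{x_i=1}-f|_{x_i=0},\qquad \mathcal Df=\mathbb E_{a^*}f-\mathbb E_{b^*}f.$$
If $f$ does not depend on $x_i$, then $\operatorname{Cov}(x_i,f)=\pi^*\bar\pi^*d_i^*\mathcal Df$. In general,
$$\mathcal Df=b_i^*\,\mathcal D(f|_{x_i=1})+\bar b_i^*\,\mathcal D(f|_{x_i=0})+d_i^*\,\mathbb E_{a^*}\partial_if.\tag{4.1}$$
The same identity holds with the weights $a_i^*,\bar a_i^*$ and the expectation $\mathbb E_{b^*}$. Hence $\mathcal Df\ge d_i^*\mathbb E\partial_if$ for increasing $f$.

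Let $r_i$ be the posterior under $p$ given all features except $x_i$. Let $e_i=b_i+d_ir_i\in(0,1)$ be the resulting prediction of $x_i$. Bayes' rule gives
$$r|_{x_i=1}=\frac{a_ir_i}{e_i},\qquad r|_{x_i=0}=\frac{\bar a_ir_i}{\bar e_i},\qquad\partial_ir=\frac{d_ir_i\bar r_i}{e_i\bar e_i}.\tag{4.2}$$
Set
$$\rho=\mathcal Dr,\quad\rho_i=\mathcal Dr_i,\quad\sigma^2=\mathbb E(r-\pi)^2,\quad\sigma_i^2=\mathbb E(r_i-\pi)^2,\quad\chi_i=\mathbb E[\operatorname{Var}(x_i\mid Z)\,\partial_ir].$$
At a fixed point, $\operatorname{Cov}(x,r)=\pi\bar\pi d$. Conditioning on $Z$ and using Bessel's inequality, we obtain
$$\pi\bar\pi d=\pi^*\bar\pi^*\rho\,d^*+\chi,\qquad\pi^*\bar\pi^*\rho^2+\|\chi\|^2\le\sigma^2\le\pi.\tag{4.3}$$

**Lemma 4.1.** *We have $\mathbb E[x_i/e_i]\le1$, $\mathbb E[\bar x_i/\bar e_i]\le1$ and*
$$d_i^2\sigma_i^2\lesssim d_id_i^*\rho_i.\tag{4.4}$$
*If $a_i,b_i\in[\delta/2,1-\delta/2]$, then (4.4) holds with $\asymp$.*

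*Proof.* The first bound follows from (2.3), because
$$\mathbb E[x_i/e_i]=\pi\mathbb E_a[h\mid x_i=1]+\bar\pi\mathbb E_b[h\mid x_i=1].$$
The second is analogous. Both are equalities when $a_i,b_i\in(0,1)$.

Drop the index $i$ and put $y=e-m=d(r_i-\pi)$. Then
$$\mathbb E[xy]=\mathbb E\frac{xy^2}{e}+m^2\Big(1-\mathbb E\frac xe\Big),\qquad-\mathbb E[\bar xy]=\mathbb E\frac{\bar xy^2}{\bar e}+\bar m^2\Big(1-\mathbb E\frac{\bar x}{\bar e}\Big).$$
Adding these identities with weights $\bar m$ and $m$ gives
$$\pi^*\bar\pi^*d_id_i^*\rho_i=\operatorname{Cov}(x,y)\ge\mathbb E\Big[y^2\Big(\frac{\bar mx}{e}+\frac{m\bar x}{\bar e}\Big)\Big].$$
The last factor is at least $\delta$. Under the extra hypothesis, it is at most $2/\delta$ and the inequality is an equality. ∎

Suppose $d_i^*=0$. By (4.4), either $d_i=0$, or $r_i\equiv\pi$ and hence $p=P_m$. So uninformative features can be deleted, and we assume $d^*>0$ for the rest of this section.

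### 4.2 Positive regions

The next lemma places the stationary points in the positive regions of [15].

**Lemma 4.2.** *At a stationary point, $d=0$, $d>0$ or $d<0$.*

*Proof.* Since $\mathbb E[1/e_i\mid x_i=1]\le1/m_i$, Jensen's inequality gives $\mathbb E[e_i\mid x_i=1]\ge m_i$. A second application gives
$$\mathbb E[1/\bar e_i\mid x_i=1]\ge1/\bar m_i\ge\mathbb E[1/\bar e_i\mid x_i=0].$$
Thus $\mathcal D(1/\bar e_i)\ge0$, and symmetrically $\mathcal D(1/e_i)\le0$. By (4.2),
$$d_i\,r|_{x_i=1}=a_i(1-b_i/e_i),\qquad d_i\,r|_{x_i=0}=\bar a_i(\bar b_i/\bar e_i-1).$$
So (4.1) yields $d_i\rho\ge d_i^*\mathbb E_{a^*}[d_i\partial_ir]\ge0$.

If $\rho\ne0$, then (4.3) excludes $d_i=0$, and every $d_i$ has the sign of $\rho$. If $\rho=0$ and some $d_i\ne0$, then $r_i\bar r_i\equiv0$. This forces $\{a_j,b_j\}=\{0,1\}$ for some $j$. But then $r$ equals $x_j$ or $\bar x_j$, so $|\rho|=d_j^*>0$, a contradiction. ∎

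From now on $p\neq P_m$, and we label the components so that $d>0$. All posteriors are then increasing functions of $x$. Flipping every feature and swapping the components of both mixtures if necessary, we also assume $\pi\le1/2$. By (2.2), $a_i,\bar b_i\ge\delta$. We order the features so that $d_1=\max_id_i$.

### 4.3 Proportionality of the gaps

Put $\hat d=d^*/\|d^*\|$ and $\Lambda=\rho\|d^*\|/\sigma^2$.

**Lemma 4.3.**

*(a) $\rho_i\lesssim\rho$ for all $i$.*

*(b) $d_j\lesssim\Lambda\hat d_j$ for all $j\ne1$.*

*(c) $d_j\gtrsim\min(1,\Lambda\hat d_j)$ for all $j$ with at most one exception.*

*Proof.* (a) Suppose $b_i\ge\delta/2$. As a function of $r_i$, the posterior $r|_{x_i=1}$ has derivative $a_ib_i/e_i^2\ge\delta^2/2$, so (4.1) gives the claim.

Otherwise $\pi d_i=m_i-b_i\ge\delta/2$. Since $\rho\ge d_i^*\chi_i$, (4.3) gives $\rho\gtrsim\pi d_id_i^*\gtrsim d_i^*$. Since $\sigma_i^2\gtrsim\rho_i^2$, (4.4) gives $\rho_i\lesssim d_i^*$.

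(b) For $j\ne1$, both $r$ and $r_j$ arise from some posterior $t$ by observing $x_1$. The two possible values enclose $t$ and differ by at least $4d_1t\bar t$. Whether or not $|t-\pi|\ge\pi/2$, one of them is at distance at least $\pi d_1/4$ from $\pi$. Hence $\sigma,\sigma_j\gtrsim\pi d_1$.

If $b_j<\delta/2$, it follows that $\sigma_j\gtrsim1$. Otherwise $|r-r_j|\le\partial_jr\lesssim d_jr_j$, because $\bar e_j\ge\delta\bar r_j$. Therefore
$$|\sigma-\sigma_j|\lesssim d_j(\pi+\sigma_j).\tag{4.5}$$
In both cases $\sigma\lesssim\sigma_j$. Now combine (4.4) with (a).

(c) We may assume that $d_j$ is below a small constant. Then (4.4) holds with $\asymp$, and (4.5) gives $\sigma_j\lesssim\sigma$. For each value of $x_j$, the posterior $r$ is an increasing $C$-Lipschitz function of $r_j$. Hence (4.1) gives $\rho\lesssim\rho_j+d_j^*\chi_j$. For $k\neq j$ it also gives
$$\rho_j\ge d_k^*\mathbb E\partial_kr_j\gtrsim d_k^*\chi_k.$$
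Choose $k$ to maximize $d_k^*\chi_k$. Then $\rho\lesssim\rho_j$ for all such $j\ne k$, and (c) follows. ∎

Suppose Theorem 4.1 fails for some $\delta$. Then there is a sequence of $(\delta,\epsilon)$-spread mixtures with $\epsilon\to0$, each with a stationary point as above that is not the truth. All limits below refer to this sequence. We pass to subsequences freely, and constants may now depend on the subsequence.

Let $d'=(d_j)_{j\ne1}$ and $I'=\sum_{j\ne1}d_jd_j^*$. Lemma 4.3(c) gives $I'\gtrsim\min(\Lambda,1/\epsilon)\|d^*\|$. So we may assume that one of two cases holds.

* **Near fits.** $\Lambda$ is bounded. Then $\|d'\|\asymp\Lambda$, $\|d'\|_\infty\lesssim\epsilon\|d'\|$ and $I'\asymp\|d'\|\|d^*\|$.
* **Far fits.** $\Lambda\to\infty$. Then $I:=\langle d,d^*\rangle$ satisfies $I/\|d^*\|\to\infty$, and so $\|d\|\to\infty$.

### 4.4 Near fits

Standardize the features by setting
$$\phi_j=\frac{x_j-m_j}{\sqrt{m_j\bar m_j}},\qquad u_j=\frac{d_j}{\sqrt{m_j\bar m_j}},\qquad Q(y)=\prod_j(1+y_j\phi_j).$$
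Then $p/P_m=\mathbb E_\xi Q(\xi u)$, where $\xi$ equals $\bar\pi$ with probability $\pi$ and $-\pi$ otherwise. This variable has mean zero and variance $\pi\bar\pi$. Define $u^*$ and $\xi^*$ in the same way for the truth.

**Lemma 4.4.** *For near fits, $\|d^*\|\lesssim1$ and $d_1=o(\|d'\|)$.*

*Proof.* The affine function $s'=\operatorname{logit}r_1-\operatorname{logit}\pi$ has coefficients $\asymp d_j$ for $j\ne1$. Suppose $\|d^*\|\ge1/\delta$. For $0\le t\le1$, the point $\mu=m+t\hat d$ lies between $b^*$ and $a^*$, and $s'$ has bounded mean and variance under $P_\mu$. Hence
$$\frac{d}{dt}\mathbb E_\mu r_1\gtrsim\sum_{j\ne1}\hat d_jd_j\,\mathbb E_\mu[r_1\bar r_1]\gtrsim\pi\|d'\|.$$
By Lemma 4.3(a) and (4.3),
$$\rho\gtrsim\rho_1\gtrsim\pi\|d'\|\gtrsim\rho\|d^*\|.$$
This proves the first claim.

Next, $|r_1-\pi|\gtrsim\pi\min(1,|s'|)$, so the central limit theorem gives $\sigma_1\gtrsim\pi\|d'\|$. The chi-square divergence of $P_{a^*}$ from $P_{b^*}$ is $O(\|d^*\|^2)$, so Cauchy–Schwarz gives $\rho_1\lesssim\sigma_1\|d^*\|$. From (4.4),
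$$\pi d_1\|d'\|\lesssim\epsilon\|d^*\|^2.\tag{4.6}$$

Suppose that $d_1\gtrsim\|d'\|$. Multiply $u_1$ by $e^{-t}$ and the other $u_j$ by $e^t$. This is feasible for small $t\ge0$, so the derivative $\dot p$ at $t=0$ satisfies $\mathbb E[\dot p/p]\le0$. With $g(z)=\prod_{j\ne1}(1+zu_j\phi_j)$,
$$\frac p{P_m}=\mathbb E_\xi[(1+\xi u_1\phi_1)g(\xi)],\qquad\frac{\dot p}{P_m}=\mathbb E_\xi[\xi g'(\xi)]+u_1\phi_1\mathbb E_\xi[\xi(\xi g'(\xi)-g(\xi))].$$
Let $W=\exp(C+C|\sum_{j\neq1}u_j\phi_j|/\|d'\|)$, which has bounded moments under $p^*$. On $[-1,1]$ we have $g\ge1/W$, $|g'|\le\|d'\|W$ and $|g''|\le\|d'\|^2W$. Since $1+\xi u_1\phi_1\ge0$ and $\xi$ is centered, it follows that
$$P_m/p\le W,\qquad|p/P_m-1|\lesssim\pi d_1\|d'\|W,\qquad|\dot p/P_m|\lesssim\pi\|d'\|^2W.$$
Together with (4.6), this gives $\mathbb E[\dot p/p]=\mathbb E[\dot p/P_m]+O(\epsilon\pi I'^2)$.

To compute the main term, let $\tau=\xi\xi^*$ with independent factors, and let $\Psi(z)=\prod_{j\ne1}(1+zu_ju_j^*)$. Then
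$$\mathbb E[\dot p/P_m]=\mathbb E_\tau[\tau\Psi'(\tau)]+u_1u_1^*\,\mathbb E_\tau[\tau(\tau\Psi'(\tau)-\Psi(\tau))].$$
We have $I'\lesssim1$ and $\max_{j\ne1}u_ju_j^*\lesssim\epsilon^2I'$, so $\Psi''\asymp I'^2$ on $[-1,1]$. The first term is therefore $\asymp\pi I'^2$. The second is $O(u_1^*\pi I'^2)=o(\pi I'^2)$. Hence $\mathbb E[\dot p/p]>0$, a contradiction. ∎

We use two classical facts from total positivity [16].

* A nonzero function $\sum_kq_k(x)e^{z_kx}$, with real $z_k$ and polynomials $q_k$, has fewer than $\sum_k(1+\deg q_k)$ real zeros.
* If a continuous function $f\not\equiv0$ with Gaussian tails has at most $k$ sign changes, then $z\mapsto\int e^{zx}f(x)\,dx$ has at most $k$ real zeros, counted with multiplicity.

Balanov and Bendory [8] apply these facts to the gradient function of Lindsay [17] for univariate Gaussian mixtures. We use the same idea after taking a limit.

**Proposition 4.1.** *Near fits do not occur.*

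*Proof.* **Normalization.** Put $\hat u=u/\|u\|$ and write $u^*=k(\hat u+v)$ with $v\perp\hat u$. Lemma 4.4 and the lower bound on $I'$ give
$$k\asymp\|d^*\|\lesssim1,\qquad \|u\|,\|v\|\lesssim1,\qquad \|\hat u\|_\infty,\|v\|_\infty\to0.$$
Write $v=\|v\|\hat v$ for a unit vector $\hat v\perp\hat u$. Let $\nu$ and $\nu^*$ be the laws of $\xi\|u\|$ and $\xi^*k$. They have mean zero, with atoms $z_0<z_1$ and $z_0^*<z_1^*$.

Square brackets will denote divided differences, with repeated nodes allowed. Newton's interpolation formula gives numbers $c_2,c_3$ such that, for all smooth $f$,
$$\int f\,d(\nu^*-\nu)=c_2f[z_0,z_1,z_0^*]+c_3f[z_0,z_1,z_0^*,z_1^*].$$
Set $q(z)=Q(z\hat u)$ and $g(z)=(Q(z\hat u+zv)-q(z))/\|v\|$, read as a derivative if $v=0$. Since $g(0)=0$,
$$\Delta:=\frac{p^*-p}{P_m}=c_1g[0,z_0^*,z_1^*]+c_2q[z_0,z_1,z_0^*]+c_3q[z_0,z_1,z_0^*,z_1^*],\tag{4.7}$$
where $c_1=\|v\|\int z^2d\nu^*$. The fit is not the truth, so $N=|c_1|+|c_2|+|c_3|>0$. We may assume that $c_j/N\to\gamma_j$ and $\|v\|\to t$, and that $\pi$ and the four nodes converge. The nodes may coalesce.

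**The limit.** Work under $P_m$, and let $X=\langle\hat u,\phi\rangle$ and $Y=\langle\hat v,\phi\rangle$. These variables are uniformly sub-Gaussian, so we may assume that they converge jointly in law. In the limit, $X$ is standard normal, and $Y$ has mean $0$ and variance $1$. If $t>0$, then $\|\hat v\|_\infty\to0$ and $Y$ is also normal.

In every case the two limits are independent. Indeed, for bounded arguments, the characteristic function of $\phi_j$ satisfies
$$\varphi_j(\alpha+\beta)=\varphi_j(\alpha)\varphi_j(\beta)e^{-\alpha\beta}+O\big(|\alpha\beta|(|\alpha|+|\beta|)\big),$$
while $\sum_j\hat u_j\hat v_j=0$ and $\sum_j|\hat u_j\hat v_j|(|\hat u_j|+|\hat v_j|)\le2\|\hat u\|_\infty$.

Let $\mathcal E(z)=e^{zX-z^2/2}$. Expand the logarithms to second order and apply Chebyshev's inequality to the sums involving $\phi_j^2$. Uniformly for bounded complex $z$, this gives
$$q(z)=\mathcal E(z)e^{o_P(1)},\qquad\frac{Q(z\hat u+zv)}{q(z)}=e^{z\|v\|Y-z^2\|v\|^2/2+o_P(\|v\|)},\qquad\frac{\partial_{\hat v}Q(z\hat u)}{q(z)}=Y+o_P(1).$$
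So $g(z)$ converges to
$$\mathcal G(z)=\mathcal E(z)\,\frac{e^{ztY-z^2t^2/2}-1}{t},$$
which means $zY\mathcal E(z)$ if $t=0$. In both cases,
$$\mathbb E[\mathcal G(z)\mid X]=0,\qquad\mathbb E[Y\mathcal G(z)\mid X]=z\mathcal E(z),\tag{4.8}$$
where expectations now refer to the limit law.

Divided differences are Cauchy integrals over a fixed circle. Hence $\Delta/N$ converges to the expression $\Delta_\infty$ obtained from (4.7) by replacing $c_j,q,g$ with $\gamma_j,\mathcal E,\mathcal G$. Also, $p/P_m$ converges to a positive function $\Pi(X)$. The variables $q(z)$, $g(z)$, $\partial_{\hat v}Q(z\hat u)$ and $P_m/p$ are all bounded in modulus by $e^{C(1+|X|+|Y|)}$, so expectations of their products converge.

**Counting zeros.** The fitted means are interior. By (2.3), the function
$$H(y)=\mathbb E_m[(h-1)Q(y)]$$
vanishes together with its gradient at $z_0\hat u$ and $z_1\hat u$. So $H(z\hat u)/N$ has two double real zeros, and $\partial_{\hat v}H(z\hat u)/N$ has two real zeros. These entire functions of $z$ converge locally uniformly. Since $h-1=\Delta P_m/p$, (4.8) shows that their limits are $\mathbb E[f_1\mathcal E(z)/\Pi]$ and $\mathbb E[f_2\mathcal E(z)/\Pi]$, where
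$$f_1=\gamma_2\mathcal E[z_0,z_1,z_0^*]+\gamma_3\mathcal E[z_0,z_1,z_0^*,z_1^*],\qquad f_2=\gamma_1\mathcal E[z_0^*,z_1^*].$$
By Hurwitz's theorem, the limits have at least four and two real zeros respectively, counted with multiplicity.

As functions of $X$, however, $f_1$ has at most three zeros and $f_2$ at most one, unless they vanish identically. So $f_1\equiv f_2\equiv0$. The Hermite polynomials satisfy $\mathbb E[\mathcal E(z)\mathrm{He}_j(X)]=z^j$, and pairing with $j=1,2,3$ gives $\gamma_1=\gamma_2=\gamma_3=0$. This contradicts $\sum_j|\gamma_j|=1$. ∎

### 4.5 Far fits

Stationarity says that $1-h$ is orthogonal under $P_a$ to every affine function. The following lemma, proved in Appendix A, exploits an affine function whose sign almost agrees with that of $1-h$.

**Lemma 4.5.** *Along the sequence, let $\eta>0$ and $\zeta=\log(P_a/P_\mu)+\mathrm{const}$, where the $\mu_j$ are bounded away from $0$ and $1$. Suppose that for every $\gamma>0$ there is a constant $L$ with the following property. Eventually there are functions $W,W'\ge0$ such that $\mathbb E_aW'\le L$, the moments $\mathbb E_aW^2$ and $\mathbb E_a[W^2\mid x_j=0]$ are all at most $\gamma^2$, and*
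$$(1-h)\zeta/\eta\ge(\tfrac14-W)|\zeta|-W'\quad P_a\text{-almost surely},\tag{4.9}$$
$$(h-1)/\eta\ge\tfrac14-W-Le^\zeta\quad\text{everywhere}.\tag{4.10}$$
*Then $\|a-\mu\|\lesssim1$, $\mathbb E_a|\zeta|\lesssim1$ and $\min_j\bar a_j\gtrsim1$.*

**Proposition 4.2.** *Far fits with bounded $\|d^*\|$ do not occur.*

*Proof.* By (4.3), $\pi\|d\|\lesssim\sqrt\pi$. Hence $\pi\to0$ and $\|b-m\|=\pi\|d\|\to0$. Define
$$T=\sum_j\frac{d_j^*(x_j-m_j)}{m_j\bar m_j},\qquad U=\log\frac{P_m}{\bar\pi P_b},\qquad\psi(t)=\log\big(\pi^*e^{\bar\pi^*t}+\bar\pi^*e^{-\pi^*t}\big).$$
Since $\|d^*\|_\infty\to0$, we have, uniformly in $x$,
$$F:=\log\frac{p^*}{\bar\pi P_b}=\psi(T)+U+O(\|d^*\|^2).$$
Here $T_0=\mathbb E_aT\asymp I$ and $U_0=\mathbb E_aU\gtrsim\pi\|d\|^2$. Moreover, $|\psi'(t)|\le\min(1,|t|)$, and $\psi(t)\gtrsim\min(t,t^2)$ for $t>0$. Put
$$F_0=\psi(T_0)+U_0,\qquad\kappa=\min(1,T_0)\|d^*\|+\|d^*\|^2+\pi\|d\|,\qquad G=\frac{|T-T_0|}{\|d^*\|}+\frac{|U-U_0|}{\pi\|d\|}.$$
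Then $\kappa\lesssim1$, and $\kappa=o(F_0)$ because the fit is far. The variable $G$ is uniformly sub-Gaussian under $P_a$, also with one coordinate fixed, and
$$|F-F_0|\lesssim\min\{\kappa(1+G)^2,\,1+G\}.$$
With $\eta=1-e^{-F_0}$ and $\zeta=\operatorname{logit}r-\log(e^{F_0}-1)$,
$$h=\frac{e^{F-F_0}}{1-\eta+\eta e^\zeta}.$$
Let $\Xi=(e^{|F-F_0|}-1)/\eta$. Since $\kappa\lesssim\eta$, we have $\Xi\lesssim e^{CG}$. The formula for $h$ gives
$$(1-h)\zeta\ge-\eta\,\Xi|\zeta|,\qquad h-1\ge-\eta(\Xi+e^\zeta).\tag{4.11}$$

Fix $K$. There is an $L_0$ such that eventually, on the event $\{G\le K\}$,
$$\zeta\ge L_0\ \Rightarrow\ h\le1-\eta/4,\qquad\zeta\le-L_0\ \Rightarrow\ h\ge1+\eta/4.\tag{4.12}$$
Indeed, if $F_0$ is bounded, then $F-F_0=o(\eta)$ on this event and $L_0=1$ works. If $F_0\to\infty$, then $\eta\to1$ and $F-F_0$ is bounded on this event, so a large $L_0$ works.

Now (4.11) and (4.12) give (4.9) and (4.10), with $W=(1+\Xi)\mathbf 1\{G>K\}$ and a constant $W'$. Taking $K$ large makes the moments of $W$ small. Lemma 4.5 with $\mu=b$ yields $\|d\|\lesssim1$, a contradiction. ∎

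**Proposition 4.3.** *Far fits with $V:=\|d^*\|^2\to\infty$ do not occur.*

*Proof.* Define the contamination levels $\omega=\bar\pi^*\mathbb E_{b^*}r/\pi$ and $\omega'=\pi^*\mathbb E_{a^*}\bar r/\bar\pi$. By (2.2) and (4.3),
$$a-a^*=-\omega d^*+\chi/\pi,\qquad b-b^*=\omega'd^*-\chi/\bar\pi.\tag{4.13}$$

**Step 1: $\min_jb_j\gtrsim1$.** The Hellinger affinity of $P_{a_j}$ and $P_{b_j}$ is at most $1-d_j^2/2$. Since $b_j^*-b_j\le2\chi_j$, for $b_j>0$ we obtain
$$\mathbb E_{b^*}\sqrt{P_{a_j}/P_{b_j}}\le1-\frac{d_j^2}2+\frac{2\chi_jd_j}{b_j\bar b_j}.\tag{4.14}$$
The set $S=\{j:b_j<\delta/2\}$ has bounded size, because $\|\chi\|\le1$. So (4.14) shows that $\prod_{k\notin S}P_{a_k}/P_{b_k}\to0$ in probability under $P_{b^*}$.

For $j\in S$, consider the event that $Z=0$, $x_j=1$ and $x_k=0$ for all other $k\in S$. It has probability $\gtrsim1$, and on it $r_j\to0$ in probability. Now $\mathbb E[x_j/e_j]\le1$ gives $b_j\gtrsim1$.

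**Step 2: $\omega\le e^{-cV}$.** If $\pi>\delta/2$, then $r\le\sqrt{P_a/P_b}$ and (4.14) give $\omega\lesssim e^{-\|d\|^2/3}$. If $\pi\le\delta/2$, then $\omega'\ge\pi^*-\pi\ge\delta/2$, and
$$\omega\le2\,\mathbb E_{b^*}\frac{P_a}{P_b}=2\prod_j\Big(1+\frac{d_j(b_j^*-b_j)}{b_j\bar b_j}\Big)\le2e^{-\omega'I+C\langle d,\chi\rangle}.$$
By (4.3), $I\gtrsim\rho V/\pi$ and $\langle d,\chi\rangle\lesssim\rho\sqrt V/\pi+1=o(I)$. So $\omega\lesssim e^{-cI}$.

In both cases $\omega\to0$. Then (4.13) gives $d\ge a-m\ge(\bar\pi^*-\omega)d^*$. Hence $I\gtrsim V$ and $\|d\|^2\gtrsim V$, which proves the claim.

**Step 3: the fit is within a bounded distance of the truth.** Let
$$\zeta=\log\frac{\pi P_a}{\pi^*P_{a^*}},\qquad F=\log\frac{\pi^*P_{a^*}}{\bar\pi P_b},\qquad\text{so that}\qquad h=\frac1{r^*(e^\zeta+e^{-F})}.$$
Both $F$ and $\operatorname{logit}r^*$ are increasing affine functions with bounded coefficients. They tend to $+\infty$ in probability under $P_{a^*}$, because $\|a^*-b\|\gtrsim\sqrt V$. By (4.13), $P_a$ stochastically dominates $P_{a^*-\omega d^*}$, whose total variation distance from $P_{a^*}$ tends to zero. So the event $A=\{r^*\ge1/2,\ F\ge2\}$ has probability $1-o(1)$ under $P_a$, also with any one coordinate fixed.

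On $A$, we have $h\le1/2$ when $\zeta\ge2$, and $h\ge2$ when $\zeta\le-2$. In between, $h$ is bounded. Since $h>1$ implies $\zeta<\log(1/r^*)$, we also have, even outside $A$,
$$(1-h)\zeta\ge-|\zeta|-h\log(1/r^*).$$
Thus (4.9) and (4.10) hold with $\eta=1$, $W=2\cdot\mathbf 1_{A^c}$ and $W'=C+h\log(1/r^*)$.

To bound $\mathbb E_aW'$, note that $\log(1/r^*)\le\bar r^*(1+\log(1/r^*))$. By Harris' inequality [18], an increasing and a decreasing function are nonpositively correlated under a product measure. Therefore
$$\mathbb E_a\Big[h\log\frac1{r^*}\Big]\le\frac{\bar\pi^*}\pi\,\mathbb E_{b^*}\Big[r\Big(1+\log\frac1{r^*}\Big)\Big]\le\omega\,\mathbb E_{b^*}\Big[1+\log\frac1{r^*}\Big]\lesssim\omega V\to0.$$
Lemma 4.5 with $\mu=a^*$ gives $\|a-a^*\|\lesssim1$ and $\min_j\bar a_j\gtrsim1$. It also gives $\pi\gtrsim1$, because $\mathbb E_a\zeta=\log(\pi/\pi^*)+\mathrm{KL}(P_a\|P_{a^*})$. As in (4.14),
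$$\omega'\lesssim\mathbb E_{a^*}\sqrt{P_b/P_a}\le e^{-\|d\|^2/2+C\|d\|}\le e^{-cV}.$$
Hence $\|b-b^*\|\lesssim1$ by (4.13).

**Step 4: contraction.** Let $N=|\pi-\pi^*|+\|a-a^*\|+\|b-b^*\|\lesssim1$. The function $R=\operatorname{logit}r-\operatorname{logit}r^*$ is affine. Its coefficient vector has norm $O(N)$, and its mean under either true component is $O(N\sqrt V)$. Moreover,
$$|r-r^*|\le r^*\bar r^*|R|e^{|R|},\qquad\mathbb E\sqrt{r^*\bar r^*}\le e^{-V/2}.$$
By Hölder's inequality, $\|r-r^*\|_{L^2(p^*)}\le Ne^{-cV}$.

On the other hand, $\pi=\mathbb Er$ and $\pi(a-m)=-\bar\pi(b-m)=\mathbb E[(x-m)r]$, and the truth satisfies the same equations with $r^*$. The covariance matrix of $x$ has norm $O(V)$. Subtracting gives $N\lesssim\sqrt V\|r-r^*\|_{L^2(p^*)}$. Hence $N=0$ eventually, a contradiction. ∎

Propositions 4.1, 4.2 and 4.3 cover all cases, which proves Theorem 4.1. ∎

## 5 GLOBAL CONVERGENCE OF EM

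It remains to show that EM converges and avoids the product distributions. The following fact does not need the mixture to be spread. We prove it in Appendix B.

**Proposition 5.1.** *Let $D\ge2$ and let all true parameters lie in $(0,1)$. Either EM converges to a stationary point, or $\pi$ tends to $0$ or $1$ and $p\to P_m$. In the second case, if no $d_i^*$ vanishes, then $d\to0$.*

**Theorem 5.1.** *Let the true mixture be $(\delta,\epsilon(\delta))$-spread.*

*(a) EM converges to the truth from every initialization with $\ell<\ell_0$.*

*(b) If no $d_i^*$ vanishes, then EM converges to the truth from Lebesgue-almost every initialization. This includes every initialization for which all the products $d_id_i^*$ have the same strict sign.*

*In both cases, the convergence is eventually linear.*

*Proof.* Part (a) follows from Proposition 5.1, Theorem 4.1 and the monotonicity of $\ell$.

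For (b), assume $d^*>0$. After one step, the iterates are described by $(\pi,d)$ through (2.2). By Proposition 5.1, Theorem 4.1 and Lemma 4.2, a trajectory that does not converge to the truth converges to a point $(\pi_\infty,0)$ with $\pi_\infty\in[0,1]$.

The update (2.1) is analytic in a full neighborhood of this segment, endpoints included. There,
$$\pi^+=\pi+O(\|d\|^2),\qquad d^+=Jd+O(\|d\|^2),\qquad J=\operatorname{Cov}(x)\operatorname{diag}(m_i\bar m_i)^{-1}.$$
The matrix $J$ is similar to the correlation matrix of $x$, which is positive definite and is not the identity. So the update is a local diffeomorphism with an eigenvalue greater than one.

We now argue as in [19]. By the center-stable manifold theorem [20, Theorem III.7], each such fixed point has a neighborhood in which all forward orbits that never leave lie on a $C^1$ manifold of positive codimension. Finitely many of these neighborhoods cover the segment. The first step $(\pi,a,b)\mapsto(\pi^+,d^+)$ and the later steps are analytic maps on connected domains. Their differentials are onto at some point, hence almost everywhere, so they pull null sets back to null sets. The bad initializations therefore form a null set.

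If $d>0$ initially, then $r$ is increasing and $\pi^+\bar\pi^+d^+=\operatorname{Cov}(x,r)>0$. The matrix $J$ has unit diagonal and positive entries, so $\sum_id_i$ increases whenever $d>0$ is small. Thus $d$ cannot tend to zero. The case $d<0$ is symmetric.

Finally, the Jacobian of EM at the truth is $\mathrm{Id}-\mathcal I_c^{-1}\mathcal I$, where $\mathcal I\preceq\mathcal I_c$ are the observed and complete Fisher information matrices [1]. For distinct indices, the second and third central moments are $\pi\bar\pi d_id_j$ and $\pi\bar\pi(1-2\pi)d_id_jd_k$. At least three $d_i^*$ are nonzero, so near the truth the parameters are smooth functions of the moments. Hence $\mathcal I\succ0$, and the Jacobian has spectral radius less than one. ∎

**Corollary 5.1.** *If the true mixture is $(\delta,\epsilon(\delta))$-spread and no $d_i^*$ vanishes, then every local minimum of $\ell$ is global or lies in a one-cluster region.*

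*Proof.* By Theorem 4.1 and Lemma 4.2, any other local minimum has $0<\pi<1$ and $a=b=m$. Move along $d=td^*$ while keeping (2.2). Then
$$\ell=\ell_0-t^2\pi\bar\pi\pi^*\bar\pi^*\sum_{i<j}(u_i^*u_j^*)^2+O(t^3),$$
so the point is not a local minimum. ∎

It is shown in [15] that the one-cluster regions do contain local minima that attract projected GD. For spread mixtures, these regions therefore account for all bad local minima, and EM avoids them with probability one.

## 6 CONCLUSIONS

We classified the stationary points of two-component Bernoulli mixtures with a spread signal, and proved that EM converges to the truth from almost every initialization when all features are informative. The results hold uniformly over the dimension and the separation.

Our analysis has three limitations. It concerns the population likelihood and does not bound the number of iterations. The constant $\epsilon(\delta)$ comes from a compactness argument and is not explicit. Finally, it leaves out mixtures in which one feature carries a constant share of the signal, and these include all mixtures in small dimension. Lemmas 4.1–4.3 and Proposition 5.1 remain valid there, and we conjecture that Theorem 4.1 holds whenever at least three features are informative.

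## A Proof of Lemma 4.5

The coefficients of $\zeta$ are $\beta_j=\operatorname{logit}a_j-\operatorname{logit}\mu_j$. They are at least $-K_0$ for some constant $K_0\ge1$. Coordinates with $a_j=1$ have $\beta_j=\infty$. They are constant under $P_a$ and contribute nothing to the sums below.

Let $M=K_0+\mathbb E_a|\zeta|$. For $0\le t\le1/(2M)$,
$$\tfrac14\le|\mathbb E_ae^{it\zeta}|^2=\prod_j\big(1-2a_j\bar a_j(1-\cos t\beta_j)\big).$$
Taking logarithms, averaging over $t$ and using $a_j\ge\delta$, we obtain
$$\sum_j\bar a_j\min(1,\beta_j^2/M^2)\lesssim1.\tag{A.1}$$

Let $S=\{j:\beta_j>M\}$ and write $\zeta=\zeta'-\sum_{j\in S}\beta_j\bar x_j$, where $\zeta'$ does not depend on $x_S$. By (A.1), the event that all coordinates in $S$ equal one has probability $\gtrsim1$. Hence $\mathbb E_a|\zeta'|\lesssim M$. By (A.1) again, $\operatorname{Var}_a\zeta'\lesssim M^2$.

The events that $j$ is the only zero coordinate in $S$ are disjoint and have probabilities $\gtrsim\bar a_j$. So $\sum_{j\in S}\bar a_j\beta_j\lesssim\mathbb E_a|\zeta-\zeta'|\lesssim M$. Consequently,
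$$\mathbb E_a[W|\zeta|]\le\gamma\sqrt{\mathbb E_a\zeta'^2}+\sum_{j\in S}\bar a_j\beta_j\,\mathbb E_a[W\mid x_j=0]\le C\gamma M.$$
Stationarity gives $\mathbb E_a[(1-h)\zeta]=0$, so (4.9) implies $(M-K_0)/4\le C\gamma M+L$. Fixing a small $\gamma<1/4$ yields $M\lesssim1$.

Now $\zeta'$ has bounded coefficients, mean and variance, so $\mathbb E_ae^{\zeta'}\lesssim1$. For $j\in S$, (2.3) and (4.10) give
$$0\ge\mathbb E_a[h-1\mid x_j=0]/\eta\ge\tfrac14-\gamma-CLe^{-\beta_j}.$$
So all the $\beta_j$ are bounded, which means that $\min_j\bar a_j\gtrsim1$. Finally, (A.1) gives $\|a-\mu\|\le\|\beta\|\lesssim1$. ∎

## B Proof of Proposition 5.1

In this appendix, constants may depend on the mixture and on the trajectory. Since $\ell$ does not increase, $h$ stays bounded above and below, and so do all the multipliers of EM. Writing $\mathrm{KL}$ for the divergence between product Bernoulli distributions, the usual EM inequality reads
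$$\ell-\ell^+\ge\mathrm{KL}(\pi^+\|\pi)+\pi^+\mathrm{KL}(a^+\|a)+\bar\pi^+\mathrm{KL}(b^+\|b).\tag{B.1}$$

### B.1 Limit points with two clusters

Suppose some limit point has $0<\pi<1$. Write each parameter $q$ as $\sin^2\theta_q$, with $\theta_q=\arcsin\sqrt q$. The loss is analytic in $\theta$ near that point.

We have $\partial\ell/\partial q=-w_q(q^+-q)/(q\bar q)$, where $w_q\in\{1,\pi^+,\bar\pi^+\}$ is the weight of $q$ in (B.1). Because the multipliers are bounded, near the limit point
$$\|\nabla_\theta\ell\|\lesssim\|\theta^+-\theta\|,\qquad\ell-\ell^+\gtrsim\|\theta^+-\theta\|^2.\tag{B.2}$$
We follow the argument of [21]. Łojasiewicz's inequality gives $\|\nabla_\theta\ell\|\gtrsim(\ell-\ell_\infty)^{1-\alpha}$ locally, for some $\alpha\in(0,1)$, where $\ell_\infty$ is the limiting loss. With (B.2),
$$\|\theta^+-\theta\|\lesssim(\ell-\ell_\infty)^\alpha-(\ell^+-\ell_\infty)^\alpha.$$
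The right side telescopes. So a late iterate close to the limit point never leaves the neighborhood, and the trajectory converges. No multiplier has a limit greater than one, since the parameters are positive and bounded. This is (2.3), so the limit is stationary.

### B.2 Limit points with one cluster

Otherwise, since $\pi^+-\pi\to0$ by (B.1), we may assume $\pi\to0$. By (2.2), $p/P_m=1+O(\pi)$. Assume now that $d^*>0$, and consider the partition function of [15],
$$Z_1(a)=\mathbb E\frac{P_a}{P_m}=\pi^*\prod_j(1+\bar\pi^*\lambda_j)+\bar\pi^*\prod_j(1-\pi^*\lambda_j),\qquad\lambda_j=\frac{d_j^*(a_j-m_j)}{m_j\bar m_j}.$$
We have $\log\mathbb E_\mu h=\log Z_1(\mu)+O(\pi)$ uniformly in $\mu$, and the same holds for the gradients in $\mu$. With $z=\log Z_1(a)$, Jensen's inequality gives
$$z^+\ge z+\mathrm{KL}(a^+\|a)-C\pi,\qquad\pi^+=\pi e^{z+O(\pi)}.\tag{B.3}$$
Also, $\ell_0\le\ell=\ell_0-\pi(Z_1(a)-1)+O(\pi^2)$, so $\limsup z\le0$.

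Let $y_j=\log[(1+\bar\pi^*\lambda_j)/(1-\pi^*\lambda_j)]$ and $y=\sum_jy_j$. Then $y_j$ is strictly increasing in $a_j$ and vanishes at $a_j=m_j$. Moreover, $\partial Z_1/\partial a_i$ has the sign of $y-y_i$. We first show that $a$ converges.

**Case 1: $\limsup z<0$.** Then $\pi$ eventually decays geometrically. By (B.3), for large $K$ the analytic function $K\pi-\log Z_1(a)$ satisfies (B.2) in the angle coordinates of $(\pi,a)$. So $a$ converges, as in Section B.1.

**Case 2: $\limsup z=0$.** During any excursion of $z$ below a fixed negative level, $\pi$ decays geometrically. By (B.3), $z$ loses only $o(1)$ in total during such an excursion. Hence $z\to0$ and $a^+-a\to0$. The limit set of $a$ is therefore connected. At each of its points, $Z_1=1$, and $y_i=y$ for every coordinate with $0<a_i<1$.

There are only finitely many such points. On a face of the cube that is not an edge, the equations $y_i=y$ have at most one solution. On an edge with free coordinate $i$, they say that the two products over $j\ne i$ are equal. In that case the AM–GM inequality gives
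$$Z_1=\prod_{j\ne i}(1+\bar\pi^*\lambda_j)^{\pi^*}(1-\pi^*\lambda_j)^{\bar\pi^*}<1.$$
So $a$ converges in this case as well.

At the limit no multiplier exceeds one, so no feasible direction increases $Z_1$ to first order. By symmetry, assume $y\ge0$ there. A coordinate with $y_i<0$ could be increased and has $y-y_i>0$. Hence all $y_i\ge0$. If $y>0$, the same argument excludes $y_i=0$, so $\lambda>0$. Then $t\mapsto\prod_j(1+t\lambda_j)$ is strictly convex on $[-\pi^*,\bar\pi^*]$, which gives $Z_1>1$. This contradicts $\limsup z\le0$. Therefore $y=0$, and the limit is $a=m$. Thus $d\to0$. ∎
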